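# The Limits of Simultaneous Projection in the Relaxation Method for Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd's relaxation method projects onto several violated or tight constraints at once when their normals are pairwise obtuse, because the Gram matrix of such normals has a nonnegative inverse. We ask how fast the method can be if any set of constraints with the latter property may be used, slack constraints included, and the sets are chosen with complete foresight. For systems of rank $r$, the worst-case number of projections needed to halve the distance to the feasible set is $2^r$, up to a factor polynomial in $r$. For transshipment problems with $m$ nodes, weighted arcs and bounds on the flows, the worst-case number needed to reduce the distance by a factor $\varepsilon$ is of order $m\log(1/\varepsilon)$; the weights in the lower bound depend on $\varepsilon$. We also give an unweighted network with four nodes on which no choice of sets and no fixed relaxation parameter yields finite convergence. The lower bounds apply to Todd's method however it selects its sets. The upper bounds assert only that good sets exist.

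## 1. Introduction

The relaxation method of Agmon [1] and Motzkin and Schoenberg [8] solves a system of linear inequalities by moving towards one violated constraint at a time. Its convergence ratio depends on a condition number of the system; see Goffin [5]. Todd [12], Goffin [6] and Telgen [11] showed that it can take exponential time. Polynomial variants are known for totally unimodular systems (Maurras, Truemper and Akgül [7]), and for general systems if the space may be rescaled (Chubanov [3]; Dadush, Végh and Zambelli [4]).

Todd [12] proposed another remedy: project onto several hyperplanes together when their normals are pairwise obtuse. He proved that this solves a transshipment problem with $m$ nodes and unrestricted flows in $m$ iterations. He left three questions. Is some version of the method finite, or even polynomial? Does simultaneous projection improve the convergence ratio? What happens when the flows are bounded?

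The earlier lower bounds do not answer these questions, since they concern single constraints or one particular choice of sets. Indeed Todd observes that his own slow example is solved in two steps by a different choice. We know of no earlier lower bound that holds for all choices. Ours do, and they remain valid when the angle condition is replaced by the property it is meant to ensure, that the Gram matrix has a nonnegative inverse. We call a set of rows with this property a block.

Section 2 defines the steps we allow, and shows that pairwise obtuse sets do not in general improve the order of Agmon's bound. Section 3 shows that blocks do: in rank $r$, some sequence of $2^r$ projections halves the distance to the feasible set, whatever the conditioning. Section 4 constructs systems on which every sequence needs $\Omega(2^r/r^4)$ projections. Thus the base 2 is exact, and no version is polynomial.

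The remaining sections treat bounded flows. Section 5 shows that $\lceil 2m\ln(1/\varepsilon)\rceil$ projections onto pairwise obtuse sets suffice to reduce the distance by a factor $\varepsilon$, for any weights on the arcs. Section 6 shows that finite convergence fails on an unweighted network with four nodes. Section 7 shows that $(\lfloor m/2\rfloor-1)\log_2(1/\varepsilon)$ projections are necessary for suitable weights depending on $\varepsilon$.

The purpose of the upper bounds is to show that the lower bounds cannot be raised much for the class of steps considered. They use sets that may contain slack rows or omit the most violated one, and we offer no cheap way to find these sets. We do not know whether the same bounds can be attained under Todd's further requirements on the sets, or whether the weights in Section 7 can be made independent of $\varepsilon$.

## 2. Blocks and Steps

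Let $S=\{x\in R^n \mid Ax\le b\}$ be nonempty, where the rows $a^i$ of $A$ are nonzero. Write $d(z)$ for the Euclidean distance from $z$ to $S$. If the rows indexed by $I$ are linearly independent, $Q_I$ denotes the orthogonal projector onto their span. A *step* with the set $I$ and parameter $0<\lambda\le2$ takes $z$ to

$$z'=z-\lambda A_I^Ty,\qquad y=(A_IA_I^T)^{-1}(A_Iz-b_I).$$

We call $\|A_I^Ty\|$ the *depth* of the step, and call the step *safe* if $y\ge0$. Unless we say otherwise, $\lambda$ is the same at all steps.

An independent set $I$ is a *block* if $(A_IA_I^T)^{-1}$ is nonnegative. Thus the blocks are exactly the independent sets for which $A_Iz\ge b_I$ guarantees a safe step. A set is *obtuse* if $a^i\cdot a^j\le0$ for all distinct $i,j$ in it. Every independent obtuse set is a block [12, Theorem 4].

Todd requires that

(i) $I$ contain a most violated row,

(ii) $I$ be obtuse, and

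(iii) $I$ be independent, with $A_Iz\ge b_I$.

Each of his steps is therefore a safe step with an obtuse block. Our upper bounds use safe steps. Our lower bounds do not even assume safety.

The first lemma is Agmon's inequality.

**Lemma 1.** If a step is safe and has depth $\delta$, then for all $w\in S$,

$$\|z'-w\|^2\le\|z-w\|^2-\lambda(2-\lambda)\delta^2 .$$

*Proof:* With $v=A_I^Ty$ we have $v\cdot(z-w)\ge y\cdot(A_Iz-b_I)=\|v\|^2$. Now expand $\|z-w-\lambda v\|^2$. ∎

**Lemma 2.** Let $b=0$, and let $u$ be a unit vector with $u\cdot x\le0$ on $S$, so that $d(u)=1$. Suppose $T$ steps lead from $z^1=u$ to a point within distance $1/2$ of $S$, and $\|Q_Iu\|\le\rho$ for each set used. Then

$$T\ge\frac{2-\lambda}{4\lambda\rho^2}\qquad\text{and}\qquad T\ge\frac1{4\rho}.$$

The second bound holds even if $\lambda$ varies from step to step.

*Proof:* The $k$th step is $z^{k+1}=z^k-\lambda Q_Iz^k$, with depth $\delta_k=\|Q_Iz^k\|$. It decreases $\|z\|^2$ by exactly $\lambda(2-\lambda)\delta_k^2$, and decreases $u\cdot z$ by at most $\lambda\rho\delta_k$. Since $d(z)\ge u\cdot z$, we have $\sum_k\lambda\rho\delta_k\ge1/2$. The first bound follows from $\lambda(2-\lambda)\sum_k\delta_k^2\le1$ and the Cauchy–Schwarz inequality. The second follows from $\delta_k\le\|z^k\|\le1$. ∎

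For $\lambda=1$, Todd's bound on the convergence ratio is $(1-\phi^{-2})^{1/2}$. When $A$ is square and nonsingular, his condition number $\phi$ is the length of the solution of $a^i\cdot x=\|a^i\|$, all $i$. The next example shows that obtuse blocks can improve only the constant multiplying $\phi^{-2}$.

**Example 1.** Take $b=0$, $\lambda=1$, $z^1=(0,0,1)^T$ and

$$A=\begin{bmatrix}1&1&\eta\\-1&-2&0\\0&1&0\end{bmatrix},\qquad 0<\eta\le\tfrac1{12}.$$

An obtuse set cannot contain both rows 1 and 3. Write $z=(p,t)$ with $p\in R^2$. We claim that every step with an obtuse block preserves the conditions $t>0$ and $\|p\|\le3\eta t$, and gives $t'\ge(1-12\eta^2)t$.

If $I\subseteq\{2,3\}$, then $t$ is unchanged and $\|p\|$ does not increase. If $I=\{1,2\}$, then $z'=t'(-2\eta,\eta,1)^T$, where

$$t'=\frac{t+\eta(p_2-2p_1)}{1+5\eta^2}\ge(1-12\eta^2)t .$$

If $I=\{1\}$ and the point moves, then it lies on hyperplane 2 or 3 beforehand. The component of $p$ along $(1,-1)$ therefore has squared length at most $0.9\|p\|^2$, and the step leaves this component unchanged. Also

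$$t'=t-\frac{\eta(p_1+p_2+\eta t)}{2+\eta^2}\ge(1-3\eta^2)t,\qquad p_1'+p_2'=-\eta t'.$$

Hence $\|p'\|^2\le8.1\eta^2t^2+0.5\eta^2t'^2\le9\eta^2t'^2$, which proves the claim.

The rows add up to $(0,0,\eta)$, so $d(z)\ge t$. Direct calculation gives $4/\eta\le\phi\le5/\eta$. Thus $d(z^{k+1})\ge(1-300\phi^{-2})^k$ for all $k$ and all choices of obtuse blocks.

## 3. A Convergence Ratio Depending Only on the Rank

If all blocks are admitted, no example like the last exists in fixed dimension.

**Theorem 1.** Let $A$ have rank $r$. At every $z\notin S$ there is a safe step with a block whose depth satisfies $\delta^2\ge2^{1-r}d(z)^2$.

*Proof:* Let $\delta(I)$ be the distance from $z$ to $S_I=\{x\mid A_Ix\le b_I\}$, with $\delta(\emptyset)=0$. By the Kuhn–Tucker conditions and Carathéodory's theorem, there is an independent set $I_0$ with $\delta(I_0)=d(z)$. Choose $I\subseteq I_0$ to maximize $2^{-|I|}\delta(I)^2$. Then $I$ is nonempty, $\delta(I)^2\ge2^{1-r}d(z)^2$, and

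$$\delta(I\setminus\{i\})^2\le\tfrac12\delta(I)^2\qquad\text{for all } i\in I. \tag{1}$$

Let $p$ be the point of $S_I$ nearest to $z$. Then $v=z-p$ is a nonnegative combination of rows of $I$ that are tight at $p$. A row missing from this combination could be dropped without changing $\delta(I)$, contrary to (1). So all rows of $I$ are tight at $p$, and $v$ lies in the relative interior of the cone $C$ that they generate. The step with $I$ is therefore safe and has depth $\|v\|=\delta(I)$.

It remains to show that $I$ is a block. Let $C_i$ be the facet of $C$ generated by the rows other than $a^i$. Its polar cone is $S_{I\setminus\{i\}}-p$. Decomposing $v$ into its projections on these two cones and using (1), we find

$$\operatorname{dist}(v,C_i)^2=\|v\|^2-\delta(I\setminus\{i\})^2\ge\tfrac12\|v\|^2 .$$

Hence, within its span, $C$ contains the ball of radius $\|v\|/\sqrt2$ about $v$.

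Let $c^i$, $i\in I$, be the basis of this span dual to the $a^i$. These vectors are inner normals to the facets of $C$. So $v\cdot c^i\ge\|v\|\,\|c^i\|/\sqrt2$, and each $c^i$ lies within $45^\circ$ of $v$. It follows that $c^i\cdot c^j\ge0$ for all $i,j\in I$. These numbers are the entries of $(A_IA_I^T)^{-1}$. ∎

**Corollary 1.1.** If $\lambda=1$ and a deepest safe step with a block is always taken, the distance to $S$ falls by a factor $\varepsilon$ within $\lceil2^r\ln(1/\varepsilon)\rceil$ steps.

*Proof:* By Lemma 1, each step multiplies $d(z)^2$ by at most $1-2^{1-r}$. ∎

## 4. Exponential Time for Every Choice of Blocks

The proof of Theorem 1 gives up a factor 2 for each row discarded. We now show that nearly all of this loss can be forced.

**Theorem 2.** There is a constant $c>0$ with the following property. For every large $r$ there are a system $Ax\le0$ with $r$ independent rows and a starting point, both rational and of size polynomial in $r$, such that every sequence of steps with blocks needs at least

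$$c\,\frac{2-\lambda}{\lambda}\,\frac{2^r}{r^4}$$

steps to halve the distance to $S$. At least $c\,2^{r/2}/r^2$ steps are needed even if $\lambda\in(0,2]$ is chosen freely at each step.

We construct the dual basis of the rows. Choose a rational $\beta>0$ with denominator $3r$ such that $q=\beta^2$ lies in $[2-2/r,\,2-1/r]$. Let $B$ be the least integer with $q^B\ge25r^2$, and put $\theta=q^{-B}$. Since $B=O(\log r)$, we may assume $r\ge2B$. Set

$$\tau_j=2\beta^{B-j},\qquad j=1,\dots,r,$$

so that $\tau_{j+B}^2=\theta\tau_j^2$. The *class* of $j$ consists of the indices in $\{1,\dots,r\}$ congruent to $j$ modulo $B$.

Let $f^0,\dots,f^r$ be the unit vectors of $R^{r+1}$, and define

$$s^j=f^0+\tau_jf^j+\tau_{j+B}f^{j+B}+\tau_{j+2B}f^{j+2B}+\cdots,$$

the sum running over indices up to $r$. The vectors $f^0,s^1,\dots,s^r$ are independent, and

$$\|s^j-f^0\|^2\le\tau_j^2/(1-\theta). \tag{2}$$

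Put $c^j=s^j$ for $j\le B$ and $c^j=2s^j-s^{j-B}$ for $j>B$. By induction, each $s^j$ is a nonnegative combination of the $c^i$. For $j\le r-B$ we have

$$s^j=s^{j+B}+\tau_jf^j,\qquad c^{j+B}=s^{j+B}-\tau_jf^j. \tag{3}$$

Let $C$ be the matrix with rows $c^1,\dots,c^r$, and let $A=(CC^T)^{-1}C$. Then $A$ has the same row space $L$ as $C$, and $AC^T$ is the identity.

**Lemma 3.** Every block $I$ of this system satisfies $\|Q_If^0\|<\tau_{r-B}$.

*Proof:* Let $P$ be the orthogonal projector onto the space of vectors orthogonal to all $c^j$ with $j\notin I$. This space is the sum of $L^\perp$ and the span of the rows in $I$. So $P$ agrees with $Q_I$ on $L$. Put $V=\|Pf^0\|^2$. Then $\|Q_If^0\|^2\le V\le1$, and $V>0$ because $f^0\notin L$.

The vectors $Pc^i$, $i\in I$, have Gram matrix $(A_IA_I^T)^{-1}$, and the other $Pc^j$ vanish. Since $I$ is a block, $Pc^i\cdot Pc^j\ge0$ for all $i,j$. Hence $Ps^j\cdot Pc^{j+B}\ge0$. By (3) and (2), this gives

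$$\tau_j\|Pf^j\|\le\|Ps^{j+B}\|\le\sqrt V+\tau_j\sqrt{\theta/(1-\theta)}\qquad(j\le r-B). \tag{4}$$

Call an index $j\le r-B$ *heavy* if $V<(1-4\sqrt\theta)\tau_j^2$. We claim that if $j$ is heavy, then $Ps^j=0$ or $Pc^{j+B}=0$.

Suppose not. Then $j+B\in I$, and $I$ contains an index $i\le j$ of the same class. Define $v\in R^{r+1}$ by $f^0\cdot v=0$ and

$$s^h\cdot v=\begin{cases}2^k\tau_j&\text{if } h=j-kB\ge i,\ k\ge0,\\0&\text{otherwise.}\end{cases}$$

Then $c^h\cdot v=0$ unless $h=i$ or $h=j+B$, so $Pv=v$. The coordinates of $v$ satisfy $v_j=1$ and $|v_{j-kB}|\le2^{k-1}\theta^{k/2}$ for $k\ge1$, and all others are zero. Thus

$$\|v\|^2\le1+\frac{\theta}{1-4\theta}\le1+2\theta,\qquad \|Pf^j\|\ge\frac{f^j\cdot v}{\|v\|}\ge1-\theta .$$

Now (4) gives $\sqrt V\ge(1-2\sqrt\theta)\tau_j$, so $j$ is not heavy. This proves the claim.

Let $x=Pf^0/V$, so that $x_0=1$ and $\|x\|^2=1/V$. If $j$ is heavy, $x$ is orthogonal to $s^j$ or to $c^{j+B}$. Each of these is $f^0$ plus a vector supported on the class of $j$, of squared length at most $\tau_j^2/(1-\theta)$. By the Cauchy–Schwarz inequality,

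$$\sum_{h\text{ in the class of }j}x_h^2\ \ge\ \frac{1-\theta}{\tau_j^2}. \tag{5}$$

Since the $\tau_j$ decrease and $\tau_B=2$, the heavy indices are $1,\dots,\ell-1$ for some $\ell>B$. Suppose $\ell\le r-B$, so that $V\ge(1-4\sqrt\theta)\tau_\ell^2$. The indices $\ell-1,\dots,\ell-B$ lie in different classes. Adding (5) over them yields

$$\frac1V\ \ge\ \frac{1-\theta}{\tau_\ell^2}\sum_{k=1}^Bq^{-k}\ \ge\ \frac1V\cdot\frac{(1-\theta)^2(1-4\sqrt\theta)}{q-1}.$$

But $\sqrt\theta\le1/(5r)$, so $(1-\theta)^2(1-4\sqrt\theta)>1-1/r\ge q-1$. This is a contradiction. Hence $r-B$ is heavy, and $V<\tau_{r-B}^2$. ∎

*Proof of Theorem 2:* Start at the orthogonal projection $z^1$ of $f^0$ on $L$. Since $f^0\cdot c^j=1$ for all $j$, this point is the sum of the rows of $A$. Thus $z^1\cdot x\le0$ on $S$. Also $\|z^1\|\ge f^0\cdot s^r/\|s^r\|\ge1/\sqrt5$.

We have $q^B<50r^2$ and $q^r\ge2^r(1-1/r)^r\ge2^{r-2}$. So Lemma 3 shows that $u=z^1/\|z^1\|$ satisfies

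$$\|Q_Iu\|^2\le5\tau_{r-B}^2=20\,q^{2B-r}=O(r^42^{-r})$$

for every block $I$. The steps commute with scaling, so Lemma 2 gives both bounds. The entries of $C$, and hence those of $A$ and $z^1$, are rationals of polynomial size. ∎

Note that $S$ is full-dimensional here. The theorem therefore covers the simultaneous reflection method, which Todd showed to be finite in that case.

## 5. A Convergence Ratio for Bounded Flows

Let $N$ be the incidence matrix of a connected directed graph with $m$ nodes, with entry $+1$ at the tail of each arc and $-1$ at its head. Parallel arcs are allowed, as in [12]. Let $\Omega$ be a diagonal matrix of positive *weights* $\omega_e$. A *network system* consists of the node rows $N\Omega x\le b$ together with any lower and upper bounds on the variables. Each finite bound is a row equal to plus or minus a unit vector.

The weights amount to measuring the flows $\Omega x$ in a weighted Euclidean norm. They do not affect which sets are obtuse. Without bounds, Todd's proof of convergence in $m$ steps applies to all weights. A bound, however, makes an acute angle with the row of one end of its arc.

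Nevertheless the factor $2^{1-r}$ of Theorem 1 can be replaced by $1/m$, and obtuse blocks suffice. We split the optimal multipliers along their level sets, as in the usual proof of Cheeger's inequality. Nishihara, Jegelka and Jordan [9] used that inequality for a related purpose, to bound the ratio of alternating projections in submodular minimization.

**Theorem 3.** For a feasible network system and any $z\notin S$, there is a safe step with an obtuse block whose depth satisfies $\delta^2\ge d(z)^2/m$.

*Proof:* Let $w$ be the point of $S$ nearest to $z$, and put $g=z-w$. The Kuhn–Tucker conditions give $g=h+\mu$ with $h=\Omega N^Ty$. Here $y\ge0$ is supported on nodes whose rows are tight at $w$. Also $\mu_e>0$ only if $w_e$ is at its upper bound, and $\mu_e<0$ only if it is at its lower bound. Subtracting a constant from $y$, we may assume that its distinct values are $0=t_0<t_1<\dots<t_p$, where $p\le m-1$.

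For $1\le j\le p$ put

$$y^j=\min(y,t_j)-\min(y,t_{j-1}),\qquad h^j=\Omega N^Ty^j .$$

The $h^j$ add up to $h$, and each $h^j_e$ is zero or has the sign of $h_e$. Let $\alpha_e=\min(1,|\mu_e/h_e|)$ if $\mu_eh_e<0$, and $\alpha_e=0$ otherwise. Define

$$g^0_e=\mu_e+\alpha_eh_e,\qquad g^j_e=h^j_e-\alpha_eh^j_e\quad(1\le j\le p).$$

Then $g=\sum_{j=0}^pg^j$. On each arc the nonzero numbers $g^j_e$ have a common sign. This is clear if $\mu_eh_e\ge0$, and otherwise either $g^0_e=0$ or $\alpha_e=1$. Hence

$$\sum_{j=0}^p\|g^j\|^2\le\|g\|^2. \tag{6}$$

We claim that each $g^j$ is a nonnegative combination of an obtuse set $J_j$ of rows tight at $w$. For $j=0$, each $g^0_e$ is zero or has the sign of $\mu_e$, so bounds on distinct arcs suffice.

For $j\ge1$, take the nodes with $y_i\ge t_j$. For each arc with $\alpha_eh^j_e\ne0$, take also the bound indicated by the sign of $\mu_e$, which is the sign of $-\alpha_eh^j_e$. Exactly one end of such an arc has been taken, namely the end with the larger $y_i$. Its row has an entry with the sign of $h_e$ in column $e$, while the bound has the opposite sign. All other pairs of rows in $J_j$ clearly have nonpositive inner products. This proves the claim.

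The polyhedron defined by $J_j$ lies in $\{x\mid g^j\cdot(x-w)\le0\}$. So if $\delta$ is the largest distance from $z$ to one of these $p+1$ polyhedra, then $g^j\cdot g\le\delta\|g^j\|$ for all $j$. Adding and using (6),

$$\|g\|^2\le\delta\sum_j\|g^j\|\le\delta\sqrt m\,\|g\|.$$

Finally, by the Kuhn–Tucker conditions and Carathéodory's theorem, projection onto the polyhedron of $J_j$ is a safe step with an independent subset of $J_j$. ∎

**Corollary 3.1.** If $\lambda=1$ and a deepest safe step with an obtuse block is always taken, the distance to the feasible set of a network system falls by a factor $\varepsilon$ within $\lceil2m\ln(1/\varepsilon)\rceil$ steps.

Each of these projections can be carried out by steps satisfying (ii) and (iii). Apply the rule of [12, Theorem 6], which is essentially Chandrasekaran's algorithm [2], to the chosen block: keep all rows used so far and add those now violated. The multipliers are nonnegative and the rows used stay tight, so the rule ends at the required projection. It takes at most as many steps as the block has rows, and hence at most $n$, the number of arcs. So if only (i) is dropped, $O(mn\log(1/\varepsilon))$ steps suffice for $\varepsilon\le1/2$, whatever the weights.

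## 6. An Example without Finite Convergence

Our lower bounds for networks use one construction. Take a connected graph, the *rim*, that has at least three nodes and remains connected when any one node is deleted. Add a node $0$, the *hub*, and an arc, or *spoke*, from the hub to each rim node. Require nonnegative flow on the spokes, leave the other flows free, and set $b=0$. We call this a *hub system*.

The row of the hub forces zero flow on all spokes, and the node rows add up to zero. So every constraint holds with equality on $S$. Thus $S$ is the space of circulations on the rim, and $d(z)$ is the length of the projection of $z$ on the span of all the rows.

For a set $I$, let $W$ be the set of nodes whose rows lie in $I$, and $F$ the set of spokes whose bounds lie in $I$.

**Lemma 4.** In a hub system with any weights, no block contains both the row of a rim node and the bound on its spoke.

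*Proof:* Suppose the block $I$ contains both for the node $i$. Column $i$ of the inverse Gram matrix gives a vector $v=\Omega N^Ty-\mu$ whose inner product is 1 with row $i$ and 0 with the other rows of $I$. Here $y\ge0$ is supported on $W$ and $\mu\ge0$ on $F$. Also $y_i>0$, since it is a diagonal entry of a positive definite matrix. As $v$ vanishes on $F$, the spoke of $i$ gives $y_0\ge y_i$.

Let $G'$ be the graph with $F$ deleted. For $j\in W\setminus\{i\}$, orthogonality to row $j$ says that

$$\sum\omega_e^2(y_j-y_k)=0,$$

the sum running over the arcs $e$ of $G'$ that join $j$ to a node $k$. Let $X\subseteq W$ be the set where $y$ is largest. Then $X$ contains all neighbors in $G'$ of each of its nodes other than $i$.

No component of $G'$ lies within $W$. Otherwise the sum of its rows would be supported on $F$, and $I$ would be dependent. It follows that $i\in X$, and hence $0\in X$. For the same reason the hub has a neighbor in $G'$. This is a rim node other than $i$, and it lies in $X$. Since the rim without $i$ is connected, $X$ contains every node, a contradiction. ∎

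**Theorem 4.** There is an unweighted network system with four nodes, ten arcs and three bounds, and an integer starting point, from which no sequence of steps with blocks reaches $S$, for any fixed $\lambda\in(0,2]$. Nor does any such sequence converge superlinearly.

*Proof:* Take the hub system whose rim has one arc $(1,2)$, five parallel arcs $(2,3)$, and one arc $(3,1)$. Let $z^1$ be 1 on the arc $(1,2)$ and 0 elsewhere. Its projection $w$ on $S$ is $5/11$ on $(1,2)$ and $(3,1)$, and $1/11$ on each arc $(2,3)$. All steps are orthogonal to $S$, so $d(z^k)=\|z^k-w\|$ throughout.

A step multiplies $\|z-w\|$ by at least $|1-\lambda|$. This settles the case $\lambda\ne1$.

Let $\lambda=1$. The entries of $Q_I$ are integers divided by the Gram determinant of $I$. Eliminating the bound rows shows that this determinant is the principal minor on $W$ of the Laplacian of the graph with $F$ deleted. By Lemma 4, the rim nodes in $W$ keep their spokes. Their part of the Laplacian is therefore a principal submatrix of

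$$\begin{bmatrix}3&-1&-1\\-1&7&-5\\-1&-5&7\end{bmatrix}.$$

If $0\in W$, this submatrix is bordered by entries $-1$, with $3-|F|$ on the diagonal. The nonzero determinants are as follows.

| Rim nodes in $W$ | $0\notin W$ | $0\in W$ |
|---|---|---|
| none | 1 | 1, 2, 3 |
| $\{1\}$ | 3 | 2, 5, 8 |
| $\{2\}$ or $\{3\}$ | 7 | 6, 13, 20 |
| $\{1,2\}$ or $\{1,3\}$ | 20 | 28, 48 |
| $\{2,3\}$ | 24 | 24, 48 |
| $\{1,2,3\}$ | 48 | none |

None is divisible by 11. Hence the coordinates of $z^{k+1}$ have a common denominator that is prime to 11 and at most $48^k$. Comparing with $5/11$ gives $d(z^{k+1})\ge48^{-k}/11$. ∎

A similar argument with denominators shows that averaging numbers in pairs cannot in general produce their mean; see Shi et al. [10].

The free arcs in this example are inessential for safe steps. Add the circulation $11w$ to $z^1$, and impose $0\le x_e\le10$ on every arc. By Lemma 1, all iterates and all their safe projections stay within $\sqrt{6/11}$ of $12w$. The new hyperplanes are farther away than this, so their rows are never used.

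Strict feasibility does not restore a bound in terms of the graph either. Fix $\lambda$ and $T$, and relax each constraint in Theorem 4 by $\eta>0$. There are finitely many sequences of at most $T$ blocks, and their iterates are continuous in $\eta$. So for small $\eta$ all these iterates are still infeasible.

## 7. A Matching Lower Bound for Bounded Flows

We now show that Corollary 3.1 is best possible up to a constant factor, even if all blocks are admitted. The network contains about $m/2$ small problems, and the hub prevents a step from working on more than one of them.

**Theorem 5.** Let $m\ge4$, $K=\lfloor m/2\rfloor-1$ and $0<\varepsilon<1$. There are a weighted network system with $m$ nodes and $O(m)$ arcs, and a starting point, with the following property. To reduce the distance to $S$ by the factor $\varepsilon$, every sequence of steps with blocks needs at least $K\log_2(1/\varepsilon)$ steps if $\lambda=1$, and at least $K\log_{14}(1/\varepsilon)$ steps for any fixed $\lambda\in(0,2]$.

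We need the limit of a projector under widely separated weights. This is the layered least squares limit of Vavasis and Ye [13]. Partition the coordinates into sets $E_0,E_1,\dots$, and let $\Omega_R$ multiply those in $E_k$ by $R^{-k}$. For a subspace $U$, let $U_k$ consist of the vectors of $U$ that vanish on $E_0,\dots,E_{k-1}$. Let $\bar U_k$ be obtained from $U_k$ by setting all coordinates outside $E_k$ to zero.

**Lemma 5.** As $R\to\infty$, the orthogonal projector onto $\Omega_RU$ tends to that onto $\bigoplus_k\bar U_k$.

*Proof:* For each $k$ choose vectors of $U_k$ whose images form a basis of $\bar U_k$. Together they form a basis of $U$. If $v$ was chosen for $k$, then $R^k\Omega_Rv$ tends to its image in $\bar U_k$. The limits are independent, and the projector depends continuously on a basis. ∎

*Proof of Theorem 5:* Suppose first that $m=2K+2$. Let $E_1$ be the directed triangle on nodes $1,2,3$. For $2\le k\le K$, let $E_k$ be a directed path of three arcs from node 1 to node 2, through two new nodes. Form the hub system on this rim, let $E_0$ be the set of spokes, and use the weights $\Omega_R$. Let $z^1$ be zero on $E_0$ and $(2,-1,-1)$ on each other $E_k$.

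Let $I$ be any set with the property in Lemma 4, and let $U$ be the span of its unweighted rows. Its weighted rows span $\Omega_RU$. Consider $v=N^Ty-\mu\in U_1$, with $y$ supported on $W$ and $\mu$ on $F$. If the spoke of a rim node $i$ lies in $F$, then $y_i=0$. Otherwise $y_i=y_0$, because $v$ vanishes on that spoke. Thus $y_0$ determines $v$, and $U_1$ has dimension at most one.

It follows that at most one of $\bar U_1,\dots,\bar U_K$ is nonzero. Suppose $\bar U_k$ is nonzero, and let $v$ span $U_1$. The three entries of $v$ on $E_k$ lie in $\{0,\pm y_0\}$. They add up to zero: for $k=1$ because $E_1$ is a cycle, and for $k>1$ because $v$ vanishes on $E_1$ and so $y_1=y_2$. Hence $\bar U_k$ is spanned by a permutation of $(1,-1,0)$.

By Lemma 5, in the limit $R\to\infty$ the spoke flows stay zero, and each step changes at most one of the $K$ triples. Each triple stays in the plane of vectors with sum zero. When it changes, it undergoes a relaxed projection onto one of the three lines spanned by the permutations of $(2,-1,-1)$. These lines meet at $60^\circ$.

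We claim that such a change multiplies the length of the triple by at least $\gamma$, where $\gamma=1/2$ if $\lambda=1$ and $\gamma=1/14$ in general. If $\lambda=1$, the triple always lies on one of the lines, so the factor is 1 or $1/2$. If $|1-\lambda|\ge1/14$, the factor is at least $|1-\lambda|$.

If $|1-\lambda|<1/14$, the triple stays within $15^\circ$ of one of the lines. Indeed, from such a position its angle with any of the lines is at most $75^\circ$. A step multiplies the tangent of its angle with the line used by $|1-\lambda|$, and $\tan75^\circ<14\tan15^\circ$. The factor is then at least $\cos75^\circ>1/14$. This proves the claim.

Suppose the $k$th triple is changed $T_k$ times in $T$ steps. Then $\sum_kT_k\le T$, and by convexity the limiting iterates $\bar z$ satisfy

$$\frac{\|\bar z^{T+1}\|^2}{\|z^1\|^2}\ \ge\ \frac1K\sum_{k=1}^K\gamma^{2T_k}\ \ge\ \gamma^{2T/K}. \tag{7}$$

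Now apply Lemma 5 to the span of all the rows. For this space, $\bar U_k$ contains every vector on $E_k$ with sum zero. To see this, choose $y$ supported on the nodes introduced with $E_k$, and choose $\mu$ to cancel $N^Ty$ on the spokes. Hence $d(z^{T+1})\to\|\bar z^{T+1}\|$ and $d(z^1)\to\|z^1\|$.

If $T<K\log_{1/\gamma}(1/\varepsilon)$, the right side of (7) exceeds $\varepsilon^2$. There are finitely many such $T$ and finitely many sequences of sets, and the convergence is uniform in $\lambda$. So one sufficiently large $R$ gives $d(z^{T+1})>\varepsilon\,d(z^1)$ in every case.

If $m$ is odd, add a path $E_{K+1}$ of two arcs from node 1 to node 2, with a spoke to its middle node, and start with zero flow on these arcs. In the limit this flow stays zero, and the argument is unchanged. ∎

For constant accuracy no weights are needed, and the graph can be simple and planar.

**Example 2.** Take the unweighted hub system whose rim is a directed cycle on nodes $1,\dots,2p$, with $p\ge2$, so that $m=2p+1$. Let $u$ be $(2p)^{-1/2}$ on the path from 1 to $p+1$, the negative of this on the rest of the rim, and zero on the spokes. Then $u$ is a unit vector orthogonal to $S$. If $v=N^Ty-\mu$ lies in the span of a block, then

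$$u\cdot v=2(y_1-y_{p+1})/\sqrt{2p}.$$

Call a rim node *closed* if its spoke lies in $F$, and *open* otherwise. By Lemma 4, $y_i=0$ at a closed node. At an open node, $y_0-y_i$ is the entry of $v$ on the spoke. If both kinds occur, some rim arc joins an open node to a closed one. Hence the difference of $y$ between any two rim nodes is a signed sum of at most three distinct entries of $v$. It follows that $\|Q_Iu\|^2\le12/(m-1)$ for every block. By Lemma 2, halving the distance from $u$ to $S$ takes at least $(2-\lambda)(m-1)/(48\lambda)$ steps.

## References

[1] S. Agmon, "The Relaxation Method for Linear Inequalities," Canadian Journal of Mathematics 6 (1954), 382–392.

[2] R. Chandrasekaran, "A Special Case of the Complementary Pivot Problem," Opsearch 7 (1970), 263–268.

[3] S. Chubanov, "A Polynomial Projection Algorithm for Linear Feasibility Problems," Math. Programming 153 (2015), 687–713.

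[4] D. Dadush, L.A. Végh and G. Zambelli, "Rescaling Algorithms for Conic Feasibility," Math. of Operations Research 45 (2020), 732–754.

[5] J.L. Goffin, "The Relaxation Method for Solving Systems of Linear Inequalities," Math. of Operations Research 5 (1980), 388–414.

[6] J.L. Goffin, "On the Non-polynomiality of the Relaxation Method for Systems of Linear Inequalities," Math. Programming 22 (1982), 93–103.

[7] J.F. Maurras, K. Truemper and M. Akgül, "Polynomial Algorithms for a Class of Linear Programs," Math. Programming 21 (1981), 121–136.

[8] T. Motzkin and I.J. Schoenberg, "The Relaxation Method for Linear Inequalities," Canadian Journal of Mathematics 6 (1954), 393–404.

[9] R. Nishihara, S. Jegelka and M.I. Jordan, "On the Convergence Rate of Decomposable Submodular Function Minimization," Advances in Neural Information Processing Systems 27 (2014).

[10] G. Shi, B. Li, M. Johansson and K.H. Johansson, "Finite-Time Convergent Gossiping," IEEE/ACM Transactions on Networking 24 (2016), 2782–2794.

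[11] J. Telgen, "On Relaxation Methods for Systems of Linear Inequalities," European Journal of Operational Research 9 (1982), 184–189.

[12] M.J. Todd, "Some Remarks on the Relaxation Method for Linear Inequalities," Technical Report No. 419, School of Operations Research and Industrial Engineering, Cornell University (1979).

[13] S.A. Vavasis and Y. Ye, "A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix," Math. Programming 74 (1996), 79–120.
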